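\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tot}{\mathrm{tot}}

\title{A Rate-Optimal Unbiased Policy Gradient Estimator\\ and its Relation to LSTD and MC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo (MC) estimates of the policy gradient are unbiased, but they do not become more accurate as the observed paths get longer. Discounting or a learned critic lowers the variance and introduces a bias. We determine when this trade-off can be avoided in a finite Markov Decision Process (MDP). Our estimator solves the Least-Squares Temporal Difference (LSTD) equations twice, forward and backward in time. The forward solution is the critic and the backward solution is the baseline. This actor-critic estimator is \emph{exactly unbiased} for every MDP, cyclic or not, and for every horizon, although both solutions are fitted to the transitions that the actor uses. Given $n\ge2$ paths of length $T$, it estimates the gradient of the reward per step with variance at most $(\tau^2/T+\tau^3|\St|/T^2)/n$, up to logarithmic factors, where $\tau$ is the mixing time and $|\St|$ the number of states. It has no tuning parameter. We also prove a lower bound for all unbiased estimators. For bounded $n$ and $\tau$ the two bounds agree up to logarithmic factors, and the optimal variance is $\min\{1,\,1/T+|\St|/T^2\}$. Accurate unbiased estimation thus becomes possible at $T\approx\sqrt{|\St|}$ and reaches the parametric rate at $T\approx|\St|$.

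\medskip\noindent\textbf{Keywords} Unbiased Policy Gradient $\cdot$ Actor-Critic $\cdot$ Sufficient Statistics $\cdot$ Rao-Blackwell Theorem $\cdot$ Minimax Variance
\end{abstract}

\section{Introduction}

Values are usually estimated in order to find the direction in which a policy should be changed. A basic statistical question of reinforcement learning is therefore how accurately this direction, the \emph{policy gradient}, can be estimated from a finite sample, and whether accuracy has to be paid for with a bias.

The likelihood ratio estimator REINFORCE \citep{Glynn90,Williams92} is unbiased. It credits an action with all later rewards, and its noise grows with the horizon at least as fast as the signal. Baselines and control variates \citep{Greensmith04,Cheng19,Huang20,Pan26} preserve unbiasedness, but cannot remove the noise that comes from the environment. The usual remedies are to discount late rewards \citep{Baxter01} or to replace them by the prediction of a learned \emph{critic} \citep{Konda03}. Both introduce a bias. Regenerative methods \citep{Marbach01} cut the return at a fixed recurrent state. They address the infinite horizon limit and need many visits to that state. Estimators with good or optimal asymptotic variance are given by \citet{Kallus20} and \citet{Farias22}, without exact unbiasedness at finite sample sizes.

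Two papers on value estimation are closest to our analysis. \citet{GO09} condition the MC value estimator on the transition counts and obtain the optimal unbiased value estimator, an average over all paths that are consistent with the counts. They identify it with LSTD in special cases, in particular for acyclic processes, and show that cycles typically make LSTD biased. We take the conditioning approach from them. \citet{Cheikhi23} show that the asymptotic error of LSTD for a difference of values depends on the time that paths need to cross, rather than on the horizon. Our variance bound is a finite sample instance of this effect, and it applies even if most states are never visited.

We apply the conditioning to a variant of REINFORCE that credits an action with the later rewards \emph{minus the earlier rewards}. With this sign the contributions of the cycles cancel, and the average over exponentially many consistent paths has a closed form. It is an actor-critic estimator whose critic is LSTD and whose baseline is LSTD on the reversed path. This \emph{two-sided LSTD estimator} is exactly unbiased (Theorem~\ref{th:unbiased}). Its variance decreases with the horizon (Theorem~\ref{th:upper}), which baselines and control variates cannot achieve for REINFORCE (Proposition~\ref{prop:mc}). No unbiased estimator has a better dependence on the horizon and the number of states, apart from logarithmic factors (Theorem~\ref{th:lower}).

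Several ingredients are known. Consistent paths are counted by the BEST theorem \citep{BEST51}; the corresponding formula for Markov chains is due to \citet{Whittle55}. Temporal difference learning in reversed time was used for other purposes by \citet{Morimura10} and \citet{Zhang20}. We center the rewards by the leave-one-out rule of \citet{Kool19}. The lower bound combines the higher derivatives of \citet{Bhatt46} with the mixture method of nonparametric testing \citep{Ingster03}.

A table in Section~\ref{sec:table} collects the results. Appendix~\ref{app:notation} lists the notation, Appendix~\ref{app:proofs} contains the longer proofs, and Appendix~\ref{app:counter} gives counterexamples.

\section{Gradient Estimation in Reinforcement Learning}

\subsection{Markov Decision Processes}

An MDP has a finite state space $\St$, a finite set of actions, a starting distribution, and probabilities $p(y,r\mid x,a)$ of moving to $y$ with reward $r\in[0,1]$ when action $a$ is taken in $x$. For simplicity the rewards take finitely many values. No bound depends on their number or on the number of actions.

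Actions are drawn from a known policy $\pi_\theta(a\mid x)>0$ that is differentiable in $\theta$. Neither $p$ nor $\pi_\theta$ depends on time. We take $\theta$ to be a scalar; for a vector the results apply to each coordinate. Along a path $x_0,a_0,r_0,x_1,\dots$ the \emph{score} at time $t$ is
\[
\psi_t=\partial_\theta\log\pi_\theta(a_t\mid x_t).
\]
It has mean zero given the path up to $x_t$. We consider two kinds of paths. A path with \emph{fixed horizon} consists of $T$ transitions. An \emph{episode} runs until it enters a terminal state, which we then assume to happen with probability one from every state. A discount $\gamma$ can be represented by a termination probability $1-\gamma$. In both cases $J$ is the expected sum of the rewards of a path and $\nabla J=\partial_\theta J$.

\subsection{Gradient Estimators and Statistical Risk}

An estimator is \emph{unbiased} if its mean is correct for every MDP with the given states and actions. Its mean squared error is then its variance $\var$. To compare different horizons we measure the risk for the reward per step, $\eta=J/T$, and its gradient $\nabla\eta$.

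Let $P$ be the transition matrix of the states under the policy. We say that the MDP has \emph{mixing time} $\tau\in\{1,2,\dots\}$ if $\|P^\tau(x,\cdot)-\nu\|_{TV}\le1/4$ for all $x$, where $\nu$ is stationary. After $j\tau$ steps the distance is then at most $2^{-j}$ \citep{Levin17}. The letters $C$ and $c$ denote positive absolute constants, and $A\lesssim B$ means $A\le C(\log_2 2T)^C B$.

\subsection{Monte Carlo Estimation}

REINFORCE rests on the identity
\begin{equation}\label{eq:lr}
\nabla J=\E\Bigl[\sum_t\psi_t\sum_{u\ge t}r_u\Bigr].
\end{equation}
Given $n$ independent paths with horizon $T$, we call
\begin{equation}\label{eq:mc}
\bar g_{MC}=\frac1{nT}\sum_{\text{paths}}\ \sum_{t<T}\Bigl(\psi_t\sum_{u\ge t}r_u-Z_t\Bigr)
\end{equation}
an \emph{MC estimator} of $\nabla\eta$. The control variate $Z_t$ may depend on its own path up to and including $a_t$, on the other paths, and even on the true MDP. It must have mean zero when $a_t$ alone is averaged over the policy. This covers baselines as well as action dependent and trajectory-wise control variates.

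The score $\psi_t$ is uncorrelated with earlier rewards. Hence the \emph{two-sided sum}
\begin{equation}\label{eq:Y}
Y=\sum_t\psi_t\Bigl(r_t+\sum_{u>t}r_u-\sum_{u<t}r_u\Bigr)
\end{equation}
also has mean $\nabla J$. For a sample of several paths we add up \eqref{eq:Y} over the paths.

\subsection{Forward and Backward LSTD}

For a sample of paths let $N_{xy}$ be the number of transitions from $x$ to $y$, and let $K_x$ be the number of visits to $x$. The first and the last state of a path both count as visits. The \emph{forward critic} $\bar V$ and the \emph{backward critic} $\bar U$ are defined on the visited states by
\begin{equation}\label{eq:critics}
K_x\bar V_x=\sum_{t:\,x_t=x}\bigl(r_t+\bar V_{x_{t+1}}\bigr),\qquad
K_y\bar U_y=\sum_{t:\,x_{t+1}=y}\bigl(r_t+\bar U_{x_t}\bigr),
\end{equation}
where $t$ runs over all transitions of the sample. Thus $\bar V$ is the undiscounted tabular LSTD estimate \citep{Bradtke96}, with the end of a path treated as termination, and $\bar U$ is the same estimate for the reversed paths.

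Put $L=\operatorname{diag}(K)-N$. This matrix is invertible, because observed transitions lead from every visited state to the end of a path. We write $W=L^{-1}$, and we denote the states before and after a transition $e$ by $e^-$ and $e^+$. Then
\begin{equation}\label{eq:criticsW}
\bar V_y=\sum_f W(y,f^-)\,r_f,\qquad \bar U_x=\sum_f r_f\,W(f^+,x).
\end{equation}
One factorization of $L$ yields both critics.

\section{Comparison of Estimators: Theory}

We first condition the two-sided sum on the observed transitions. This step is exact and needs no mixing assumption. We then bound the variance of the resulting estimator and compare it with all other unbiased estimators and with MC.

\subsection{Sufficient Statistics and the Order of Transitions}

Let the sample be either one path with fixed horizon or $n$ independent episodes. Let $\sS$ consist of the starting states and the multiset of observed transitions $(x,a,r,y)$. We give the transitions distinct labels. An \emph{arrangement} joins them into paths from the given starting states and uses each of them once.

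The counts determine the multiset of final states, so every arrangement is again a possible sample. The probability of a sample is the product of its starting probabilities and of the factors $\pi_\theta(a\mid x)p(y,r\mid x,a)$, and it therefore depends only on $\sS$. Also, each sample with statistic $\sS$ corresponds to the same number of labelled arrangements. Hence, given $\sS$, the sample is distributed as a uniformly chosen arrangement.

We write $e\prec f$ if the transitions $e$ and $f$ lie on the same path and $e$ comes earlier.

\begin{lemma}[p.~\pageref{proof:order}]\label{lem:order}
For a uniformly chosen arrangement and any transitions $e,f$,
\[
\prob[e\prec f]-\prob[f\prec e]=W(e^+,f^-)-W(f^+,e^-).
\]
\end{lemma}

The two terms do not match separately. The number $W(e^+,f^-)$ exceeds $\prob[e\prec f]$ by a contribution from closed circuits through $e$ and $f$. Such a circuit contributes equally to $W(f^+,e^-)$, and so it cancels.

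\subsection{The Two-Sided LSTD Estimator}

We define
\begin{equation}\label{eq:G}
G=\sum_t\psi_t\bigl(r_t+\bar V_{x_{t+1}}-\bar U_{x_t}\bigr).
\end{equation}
The sum runs over the same transitions to which the critics are fitted.

\begin{theorem}\label{th:unbiased}
For every MDP, $G=\E[Y\mid\sS]$. In particular, $\E[G]=\nabla J$ for one path with any fixed horizon, and $\E[G/n]=\nabla J$ for any number $n$ of pooled episodes. Under every convex loss $G$ is at least as good as $Y$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:order} and \eqref{eq:criticsW},
\[
\E[Y\mid\sS]=\sum_e\psi_e\Bigl(r_e+\sum_f r_f\bigl(W(e^+,f^-)-W(f^+,e^-)\bigr)\Bigr)
=\sum_e\psi_e\bigl(r_e+\bar V_{e^+}-\bar U_{e^-}\bigr).
\]
The other statements follow from the tower property and Jensen's inequality.
\end{proof}

The usual temporal difference error has $\bar V_{x_t}$ in place of $\bar U_{x_t}$. That estimator is biased, and so is the one without a baseline (Appendix~\ref{app:counter}). A critic fitted to the same data is correlated with the scores, and the backward critic carries exactly the correlation needed to compensate for this.

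\paragraph{Example: One State}
With a single state and horizon $T$ we have $K=T+1$ and $L=1$. Both critics equal the total reward, and $G=\sum_t\psi_tr_t$. Each action is credited with its own reward only.

\subsection{Convergence Speed}

Now let $n\ge2$ independent paths with horizon $T$ be given. Write $G_i[r-b]$ for \eqref{eq:G} computed from path $i$ alone, after the number $b$ has been subtracted from all its rewards. Let $b_i$ be the average reward per step on the other $n-1$ paths, and put
\begin{equation}\label{eq:gbar}
\bar g=\frac1{nT}\sum_{i=1}^nG_i[r-b_i].
\end{equation}
The estimator $G$ is linear in the rewards, so $G_i[r-b_i]=G_i[r]-b_iG_i[1]$. By Theorem~\ref{th:unbiased} for the constant reward $1$, the factor $G_i[1]$ has mean zero. It is also independent of $b_i$. Therefore $\bar g$ is unbiased for $\nabla\eta$.

\begin{theorem}[p.~\pageref{proof:upper}]\label{th:upper}
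Let $|\psi_t|\le1$ and $n\ge2$. For every MDP with mixing time $\tau$ and every $T$,
\[
\var[\bar g]\ \lesssim\ \frac1n\min\Bigl\{\tau,\ \frac{\tau^2}{T}+\frac{\tau^3|\St|}{T^2}\Bigr\}.
\]
\end{theorem}

The estimator does not use $\tau$. The bound involves neither the smallest stationary probability nor any return time. For bounded $\tau$ it is already small when $T$ exceeds $\sqrt{|\St|}$ by logarithmic factors, long before the transition probabilities can be estimated.

\subsection{The Price of Unbiasedness}

The term $|\St|/T^2$ cannot be removed. Consider the actions $a=\pm1$ and the policy $\pi_\theta(a\mid x)=(1+\theta a)/2$ at $\theta=0$, so that $\psi_t=a_t$. Let $\mathcal M_0$ be the MDP in which all states are drawn independently and uniformly, and the rewards are independent fair coins with values $0$ and $1$. If $|\St|$ is odd, one state is left unused. The mixing time of $\mathcal M_0$ is $1$.

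\begin{theorem}[p.~\pageref{proof:lower}]\label{th:lower}
Let $T\ge2$, $|\St|\ge2$ and $n\ge1$. Every unbiased estimator $\hat g$ of $\nabla\eta$ from $n$ paths satisfies, at $\mathcal M_0$,
\[
\var[\hat g]\ \ge\ \frac cn\min\Bigl\{1,\ \frac1T+\frac{|\St|}{nT^2}\Bigr\}.
\]
\end{theorem}

The estimator may pool the paths, may be randomized, and may use unlimited computation. Theorems~\ref{th:upper} and \ref{th:lower} together give the optimal rate.

\begin{corollary}\label{cor:rate}
Fix $n\ge2$ and $\tau\ge1$. The smallest worst-case variance of an unbiased estimator of $\nabla\eta$, over MDPs with $|\St|$ states and mixing time $\tau$ and policies with $|\psi_t|\le1$, is
\[
\min\Bigl\{1,\ \frac1T+\frac{|\St|}{T^2}\Bigr\}
\]
up to constants depending on $n,\tau$ and powers of $\log T$. The estimator \eqref{eq:gbar} attains this rate.
\end{corollary}

\subsection{Monte Carlo Estimation}

\begin{proposition}[p.~\pageref{proof:mc}]\label{prop:mc}
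At $\mathcal M_0$ every MC estimator \eqref{eq:mc} has variance at least $1/(8n)$, for all $T$ and $|\St|$.
\end{proposition}

For $T\ge|\St|$ the two-sided estimator thus gains a factor of $T$, up to logarithms, over MC with the best possible control variate.

Conditioning REINFORCE itself would not give this gain. For one path the sum in \eqref{eq:lr} equals $\frac12Y+\frac12(\sum_t\psi_t)(\sum_tr_t)$. The product is a function of $\sS$, so conditioning leaves it unchanged, and at $\mathcal M_0$ it fluctuates on the scale $T$ even after the rewards are centered. Subtracting the earlier rewards removes exactly this term.

\subsection{Summary of Theory Results}\label{sec:table}

Table~\ref{tab:sum} compares the estimators for fixed $n\ge2$ and $\tau$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Estimator & Unbiased & Worst-case variance\\
\hline
MC with any control variate & yes & $\ge c$ \ $^{(1)}$\\
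LSTD critic, forward baseline or none & no $^{(2)}$ & \\
Two-sided LSTD & yes $^{(3)}$ & $\lesssim\min\{1,\,1/T+|\St|/T^2\}$ \ $^{(4)}$\\
Every unbiased estimator & yes & $\ge c\min\{1,\,1/T+|\St|/T^2\}$ \ $^{(5)}$\\
\hline
\end{tabular}
\caption{Here constants may depend on $n$ and $\tau$. (1) Prop.~\ref{prop:mc}. (2) App.~\ref{app:counter}. (3) Th.~\ref{th:unbiased}. (4) Th.~\ref{th:upper}. (5) Th.~\ref{th:lower}.}
\label{tab:sum}
\end{table}

\section{Summary}

An LSTD critic need not bias the policy gradient. With backward LSTD as the baseline, the actor-critic estimator is the conditional expectation of an unbiased MC estimator. For a bounded number of paths and bounded mixing time, its variance has the best order that unbiasedness permits, up to logarithmic factors.

Some questions remain open. For growing $n$ the second terms of Theorems~\ref{th:upper} and \ref{th:lower} differ by a factor $n$. Estimator \eqref{eq:gbar} fits its critics to each path separately, because a joint rearrangement would change the lengths of the paths. Episodes can be pooled by Theorem~\ref{th:unbiased}, but we have not proved a rate for them. We have not optimized the powers of $\tau$ and $\log T$. Finally, the policy may have any parametrization, but the critics are tabular, and we know of no analogue of Lemma~\ref{lem:order} for general features.

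\subsection{Discussion}

The rate has a simple heuristic explanation. An unbiased estimator must allow for MDPs in which an action matters for a very long time. It can discard a late reward only on the evidence of a repeated state, which shows that the same continuation could have followed a different history. At $\mathcal M_0$ with $\sqrt{|\St|}<T<|\St|$, a repeated state occurs about every $|\St|/T$ steps. Each score is therefore multiplied by about $|\St|/T$ noisy rewards, and averaging over $T$ scores gives the variance $|\St|/T^2$.

The two-sided estimator is meant for paths that revisit states. If no state repeats then $G=Y$ and conditioning gains nothing. In particular, we do not claim that it beats REINFORCE on every MDP. For $T\le\sqrt{|\St|}$ and few paths, Theorem~\ref{th:lower} shows that a small error requires a bias.

\appendix

\section{Notation}\label{app:notation}

\begin{tabular}{ll}
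\hline
$\St,\ T,\ n,\ \tau$ & State space, horizon, number of paths, mixing time.\\
$J,\ \eta$ & Expected total reward, expected reward per step.\\
$\psi_t,\ r_t$ & Score and reward of transition $t$.\\
$e^-,\ e^+$ & States before and after the transition $e$.\\
$K,\ N,\ L,\ W$ & Visit counts, transition counts, $L=\operatorname{diag}(K)-N$, $W=L^{-1}$.\\
$\bar V,\ \bar U$ & Forward and backward critic.\\
$\sS$ & Starting states and multiset of transitions.\\
$Y,\ G,\ \bar g$ & The estimators \eqref{eq:Y}, \eqref{eq:G} and \eqref{eq:gbar}.\\
\hline
\end{tabular}

\section{Proofs}\label{app:proofs}

\subsection{Order of Transitions}\label{proof:order}

A \emph{network} is a directed multigraph with labelled edges, together with $s\ge1$ labelled sources and $s$ labelled sinks attached to its vertices. At each vertex $x$ the number of incoming items (edges and sources) and the number of outgoing items (edges and sinks) both equal $K_x\ge1$. A \emph{routing} matches the incoming to the outgoing items at every vertex so that no closed circuit arises. It splits the edges into trails from the sources to the sinks. If $N$ counts the edges, the number of routings is
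\begin{equation}\label{eq:best}
\kappa\det(\operatorname{diag}(K)-N),\qquad\kappa=\prod_x(K_x-1)!.
\end{equation}
To see this, connect all sources and sinks to one new vertex. Each routing extends to $(s-1)!$ Euler circuits, and each Euler circuit arises once. By the BEST theorem \citep{BEST51} and the matrix-tree theorem, a balanced directed multigraph without isolated vertices has $\prod_x(\deg^{\out}x-1)!$ times $\Delta$ Euler circuits, where $\Delta$ is the determinant of its Laplacian with the row and column of one vertex deleted. Deleting the new vertex gives \eqref{eq:best}.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The sample defines a network with a source at the start and a sink at the end of each path. Each arrangement corresponds to the same number of routings, so we may count routings. Their total number is $\kappa\det L$.

For $e=f$ both sides vanish. Let $e:x\to y$ and $f:u\to v$ be distinct transitions. Replace $e$ by a sink at $x$ and a source at $y$, and $f$ by a sink at $u$ and a source at $v$. This does not change $K$. The cut network has the matrix $L'=L+E_{xy}+E_{uv}$, where $E_{xy}$ is a matrix unit.

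We count its routings in which the trail from the source of $e$ ends in the sink of $f$. The remaining routings are exactly the routings of the network in which this sink and this source are joined into an edge $u\to y$. By \eqref{eq:best} the count is
\[
\kappa\bigl(\det L'-\det(L'-E_{uy})\bigr)=\kappa\operatorname{cof}_{uy}(L')=\kappa\operatorname{cof}_{uy}(L)=\kappa\det L\cdot W(y,u).
\]
The second equality holds because the cofactor omits row $u$ and column $y$.

In each counted routing, the trail from the source of $f$ ends either in an original sink or in the sink of $e$. The routings of the first kind are precisely the routings of the original network with $e\prec f$. Let $\Lambda$ be the number of routings of the second kind. Then
\[
W(y,u)=\prob[e\prec f]+\frac{\Lambda}{\kappa\det L}.
\]
The definition of $\Lambda$ is symmetric in $e$ and $f$. Exchanging $e$ and $f$ and subtracting proves the lemma.
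\end{proof}

\subsection{Critics on a Random Closed Walk}

Consider a closed walk with $M$ edges and $M$ positions. A position is \emph{repeated} if its state also occurs at another position. Let $X$ be the number of repeated positions. A \emph{stretch} is a piece of the walk with no repeated position in its interior. Deleting all positions that are not repeated gives the \emph{reduced walk}. The \emph{volume} of a set of states is the number of positions it occupies. The walk is \emph{$\phi$-expanding}, for $0<\phi\le1$, if every set of repeated states with volume $v\le X/2$ is left by at least $\phi v$ edges of the reduced walk. Every closed walk is $1/M$-expanding.

\begin{lemma}\label{lem:potential}
Let the walk be $\phi$-expanding, and let the edge labels $\beta_e$ have a sum of absolute value at most $b$ on every stretch. If
\begin{equation}\label{eq:poisson}
\sum_{e:\,e^-=x}\bigl(\beta_e+h(e^+)-h(x)\bigr)=0\quad\text{for all visited }x,
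\end{equation}
then $\max h-\min h\le Cb\,\phi^{-2}\log_2(2M)$.
\end{lemma}

\begin{proof}
We may assume $b>0$. At a state that is not repeated, \eqref{eq:poisson} reads $h(e^-)=\beta_e+h(e^+)$. This proves the claim if $X=0$. Otherwise every value of $h$ is within $b$ of a value at a repeated state, and \eqref{eq:poisson} holds on the reduced walk with labels bounded by $b$. We work on that walk.

Let $A_s=\{h\ge s\}$ have volume $0<v\le X/2$. Sum \eqref{eq:poisson} over $A_s$. Since in-degrees equal out-degrees,
\[
\sum_{e\text{ enters }A_s}\bigl(h(e^+)-s\bigr)+\sum_{e\text{ leaves }A_s}\bigl(s-h(e^+)\bigr)=\sum_{e^-\in A_s}\beta_e\le bv .
\]
All terms on the left are nonnegative. At least $\phi v$ edges leave $A_s$, so at least $\phi v/2$ of them end in $A_{s-2b/\phi}$. That set therefore has volume at least $(1+\phi/2)v$. Starting from $s=\max h$, the volume exceeds $X/2$ after at most $C\phi^{-1}\log_2(2M)$ such steps. The same argument applies to $-h$, and two sets of volume larger than $X/2$ intersect.
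\end{proof}

\begin{lemma}\label{lem:word}
Let $z_0,\dots,z_m$ be independent with a common law $\nu$ on $\St$, where $m\ge1$ and $M=m+2\le T$. Consider the closed walk $*,z_0,\dots,z_m,*$ with a new state $*$, and put $d=M/(X+1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-CT^{-12}$, every stretch has $\lesssim d$ edges and the walk is $\phi$-expanding for $\phi=1/(17\log_2 2T)$.
\item[(b)] $M\,\E[d]\le C\min\{M^2,\ M+|\St|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the multiset of the $z_i$. Their order is then uniform. The repeated positions form a uniform $X$-subset of $\{0,\dots,m\}$, which misses $j$ given positions with probability at most $e^{-jX/M}$. A union bound gives the statement about stretches if $X\ge1$. For $X=0$ it is trivial.

The reduced walk is a uniform ordering of its $X$ entries. A fixed set of repeated states with volume $1\le v\le X/2$ therefore occupies a uniform $v$-subset of these entries. The number $j\ge1$ of edges leaving it is the number of cyclic runs of this subset, and at most $X^{2j}$ subsets have $j$ runs.

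Let $H$ be the binary entropy. Each repeated state has $K_x\ge2$, so the number of sets with volume $v$ is at most
\[
s^{-v}\prod_{x\text{ repeated}}(1+s^{K_x})\le s^{-v}(1+s^2)^{X/2}=2^{XH(v/X)/2},\qquad s^2=\frac v{X-v}.
\]
Also $\binom Xv\ge2^{XH(v/X)}/(X+1)$ and $XH(v/X)\ge2v$. Hence the probability that some set with volume $v$ has exactly $j$ leaving edges is at most $(X+1)X^{2j}2^{-v}$. For $j<\phi v$ this is at most $(2T)^{-14}$. There are at most $T^2$ pairs $(j,v)$.

(b) Let $Z$ be $m+1$ minus the number of distinct $z_i$, so that $X/2\le Z\le X$. Deleting $z_i$ lowers $Z$ by one if position $i$ is repeated and leaves it unchanged otherwise. The Efron-Stein inequality \citep{BLM13} gives $\var[Z]\le\E[X]\le2\E[Z]$. By Chebyshev's inequality,
\[
\E\bigl[1/(X+1)\bigr]\le\prob\bigl[Z<\E[Z]/2\bigr]+2/\E[Z]\le10/\E[Z].
\]
The states with $\nu(x)\ge1/(2|\St|)$ carry at least half of the mass. Thus
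\[
\E[X]\ge\frac{m+1}2\bigl(1-e^{-m/(2|\St|)}\bigr)\ge c\min\{M,\ M^2/|\St|\}.
\]
Together with $d\le M$ this proves (b).
\end{proof}

\subsection{Variance of the Two-Sided Estimator}\label{proof:upper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\textbf{Step 1: Centering.}
Put $\rho_t=r_t-\eta$, and let $\bar\rho_j$ be the average of $\rho_t$ on path $j$. Then
\[
nT\bar g=\sum_iG_i[\rho]-\frac1{n-1}\sum_{i\ne j}\bar\rho_j\,G_i[1].
\]
Both $\bar\rho_j$ and $G_i[1]$ have mean zero. Two summands of the double sum are therefore uncorrelated unless they belong to the same unordered pair. So the second term has variance at most $4\,\E[\bar\rho^2]\,\E[G[1]^2]$. It suffices to show, for one path,
\begin{equation}\label{eq:goal}
\var\bigl[G[\rho]\bigr]+\E[\bar\rho^2]\,\E\bigl[G[1]^2\bigr]\ \lesssim\ \min\{\tau T^2,\ \tau^2T+\tau^3|\St|\}.
\end{equation}
We can write
\begin{equation}\label{eq:Yalt}
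Y[\rho]=\sum_u\rho_u\Bigl(\sum_{t\le u}\psi_t-\sum_{t>u}\psi_t\Bigr).
\end{equation}
The scores are martingale differences bounded by one, so $\E[G[\rho]^2]\le\E[Y[\rho]^2]\le T^3$. The same holds for $G[1]$. Let $\ell=\tau\lceil13\log_2 2T\rceil$. If $T<2\ell$, these bounds already give \eqref{eq:goal}. Assume from now on that $T\ge2\ell$.

\medskip\noindent\textbf{Step 2: Blocks.}
Cut the path into an initial block $0$ with length in $[\ell,2\ell)$ and blocks $1,\dots,m$ of length $\ell$. Let $z_i$ be the last state of block $i$, and put $M=m+2$. Then $\tau M\le T\lesssim\tau M$. Let $\Psi_i$, $R_i$ and $Y_i$ be the sum of the scores, the sum of the $\rho_t$, and the two-sided sum within block $i$.

Regard the blocks $1,\dots,m$ as the edges of the path $z_0,\dots,z_m$. In the rest of the proof $K$ and $W$ refer to this path. For edge labels $\alpha$ let $\alpha_\tot$ be their total, and let $\alpha_\inn(x)$ and $\alpha_\out(x)$ be their sums over the edges entering and leaving $x$. Put $B(\alpha,\beta)=\alpha_\inn^\top W\beta_\out$.

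Let $\sS'$ consist of block $0$ and the multiset of the other blocks. Given $\sS'$, all arrangements of these blocks are equally likely. By Lemma~\ref{lem:order}, $\tilde G:=\E[Y[\rho]\mid\sS']$ equals
\begin{equation}\label{eq:blocks}
\tilde G=Y_0+\Psi_0R_\tot-R_0\Psi_\tot+\sum_{i=1}^mY_i+B(\Psi,R)-B(R,\Psi).
\end{equation}
The statistic $\sS$ is a function of $\sS'$. Hence $G[\rho]=\E[\tilde G\mid\sS]$ and $\var[G[\rho]]\le\var[\tilde G]$.

Given $z_0,\dots,z_m$, the blocks are independent. We can thus write block $i\ge1$ as a fixed function of $(z_{i-1},z_i,\xi_i)$, and block $0$ as a function of $(z_0,\xi_0)$, with independent uniform variables $\xi_i$. For endpoints of probability zero we use a dummy block with zero scores and rewards. The law of $(z_0,\dots,z_m)$ is within $T^{-12}$ of $\nu^{\otimes(m+1)}$ in total variation. By Lemma~\ref{lem:order}, expression \eqref{eq:blocks} is always bounded by $T^2$. At the cost of an additive constant in its variance, we may therefore take the $z_i$ to be \emph{independent with law $\nu$}.

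With probability at least $1-CT^{-12}$, for all $i$ and all intervals $I\subseteq\{0,\dots,m\}$,
\begin{equation}\label{eq:good}
\Bigl|\sum_{j\in I}\Psi_j\Bigr|\lesssim\sqrt{\tau|I|},\qquad|Y_i|\lesssim\tau^{3/2},\qquad\Bigl|\sum_{j\in I}R_j\Bigr|\lesssim\tau\sqrt{|I|}.
\end{equation}
Under the original law, the first two bounds follow from Azuma's inequality on all time intervals and from \eqref{eq:Yalt}. They transfer by the total variation bound. For the third, $R_1,\dots,R_m$ are identically distributed and bounded by $\ell$, and those with indices of equal parity are independent. Moreover $|m\,\E[R_1]|\le2\ell+2$, because $|R_0|\le2\ell$ and the sum of all $\rho_t$ has mean zero under the original law. Hoeffding's inequality now gives the bound. In particular, under either law,
\begin{equation}\label{eq:rho}
\E[\bar\rho^2]\lesssim\tau^2M/T^2\le\tau/T .
\end{equation}
We call an outcome \emph{good} if \eqref{eq:good} and the conclusion of Lemma~\ref{lem:word}(a) hold.

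\medskip\noindent\textbf{Step 3: Potentials.}
Close the path through the state $*$, and give the two new edges the label zero. Set $K_*=1$ and extend $W$ by a zero row and column. For labels $\alpha$ define, on all $M$ edges, $\alpha^\circ=\alpha-\alpha_\tot/M$, and put
\[
h_\alpha=W\alpha^\circ_\out,\qquad k_\alpha=W^\top\alpha^\circ_\inn,\qquad
Q(\alpha,\beta)=(\alpha^\circ_\inn)^\top h_\beta=k_\alpha^\top\beta^\circ_\out .
\]
The function $h_\alpha$ solves \eqref{eq:poisson} for the labels $\alpha^\circ$; the equation at $*$ follows by summing the others. The function $k_\alpha$ does the same on the reversed walk. Both vanish at $*$.

The bounds on sums in \eqref{eq:good} carry over to the centered labels and to cyclic intervals. On good outcomes Lemma~\ref{lem:potential} therefore gives, in the maximum norm,
\begin{equation}\label{eq:pot}
\|h_\Psi\|,\ \|k_\Psi\|\lesssim\sqrt{\tau d},\qquad\|h_R\|,\ \|k_R\|\lesssim\tau\sqrt d .
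\end{equation}
On all outcomes the same lemma, with $\phi=1/M$ and $b=2T$, bounds these norms by $CT^4$ and hence $|Q|$ by $CT^5$. Outcomes that are not good thus contribute only a constant to the second moments and to the Efron-Stein sum below.

Substituting $\alpha_\inn=\alpha^\circ_\inn+\alpha_\tot K/M$ and $\beta_\out=\beta^\circ_\out+\beta_\tot K/M$ yields
\begin{equation}\label{eq:expand}
B(\alpha,\beta)=Q(\alpha,\beta)+\alpha_\tot\frac{K^\top h_\beta}M+\beta_\tot\frac{K^\top k_\alpha}M+\alpha_\tot\beta_\tot\frac{K^\top WK}{M^2}.
\end{equation}
The last term is symmetric in $\alpha$ and $\beta$, so it cancels in \eqref{eq:blocks}. The vector $K/M$ is a probability vector. By \eqref{eq:good} and \eqref{eq:pot}, on good outcomes,
\begin{equation}\label{eq:F}
|\tilde G-F|\lesssim\tau^{3/2}\sqrt{Md},\qquad\text{where}\quad F=\sum_{i=1}^mY_i+Q(\Psi,R)-Q(R,\Psi).
\end{equation}

\medskip\noindent\textbf{Step 4: The variance of $F$.}
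Replace one of the independent variables $z_i,\xi_i$ by an independent copy, and mark the resulting quantities with a prime. The Efron-Stein inequality bounds $\var[F]$ by the sum of $\frac12\E[(F-F')^2]$ over all variables. The replacement affects the endpoints and the uncentered labels of at most two edges. It changes $X$ by at most two, so $d/3\le d'\le3d$.

For arbitrary functions $k,h$ on the states put
\[
\Gamma(k,h)=\sum_e\Bigl(\alpha^\circ_e\,h(e^+)+k(e^-)\,\beta^\circ_e+k(e^-)\bigl(h(e^+)-h(e^-)\bigr)\Bigr).
\]
The equations for $k_\alpha$ give $\Gamma(k_\alpha,h)=Q(\alpha,\beta)$ for every $h$. Those for $h_\beta$ give $\Gamma(k,h_\beta)=Q(\alpha,\beta)$ for every $k$. Extending the potentials by zero to unvisited states, we obtain
\[
Q'(\alpha',\beta')-Q(\alpha,\beta)=\Gamma'(k_\alpha,h'_{\beta'})-\Gamma(k_\alpha,h'_{\beta'}).
\]
Let $(\alpha,\beta)$ be $(\Psi,R)$ or $(R,\Psi)$, and let both outcomes be good. Summed over all edges, the absolute changes of $\Psi^\circ$ are $\lesssim\sqrt\tau$ and those of $R^\circ$ are $\lesssim\tau$. By \eqref{eq:pot}, the first two terms of $\Gamma$ change by $\lesssim\tau^{3/2}\sqrt d$ in total. The third term changes only when some $z_i$ is replaced, and then only on two edges, by $\lesssim\tau^{3/2}d$.

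If position $i$ is repeated in neither outcome, we may first rename $z_i'$ as $z_i$ while keeping the labels. This leaves $Q'$ unchanged, and the third term then does not change at all. The sum of the $Y_j$ changes by $\lesssim\tau^{3/2}$. Hence
\[
(F-F')^2\lesssim\tau^3\Bigl(d+d^2\,\mathbf 1\{i\text{ is repeated}\}+d'^2\,\mathbf 1\{i\text{ is repeated after the replacement}\}\Bigr).
\]
The last two terms have the same expectation, and $\sum_id^2\,\mathbf 1\{i\text{ is repeated}\}=Xd^2\le Md$. It follows that $\var[F]\lesssim\tau^3M\,\E[d]$. With \eqref{eq:F},
\begin{equation}\label{eq:main}
\var\bigl[G[\rho]\bigr]\lesssim\tau^3M\,\E[d].
\end{equation}

\medskip\noindent\textbf{Step 5: The constant reward.}
Apply \eqref{eq:blocks} and \eqref{eq:expand} with the reward $1$ in place of $\rho$. The bounds on $\Psi$, $Y_i$, $h_\Psi$ and $k_\Psi$ are unchanged. Now $R_i=\ell$ for $i\ge1$, so $R_\tot\le T$ and $\sum_e|R^\circ_e|\le4\ell$. On good outcomes this gives $\|h_R\|,\|k_R\|\lesssim\tau$ and $|Q(\Psi,R)|,|Q(R,\Psi)|\lesssim\tau\sqrt{\tau d}$. After the cancellation of the symmetric term, every remaining term is $\lesssim T\sqrt{\tau d}$. Thus $\E[G[1]^2]\lesssim T^2\tau\,\E[d]$, and by \eqref{eq:rho},
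\[
\E[\bar\rho^2]\,\E\bigl[G[1]^2\bigr]\lesssim\tau^2T\,\E[d]\lesssim\tau^3M\,\E[d].
\]
Combine this with \eqref{eq:main}, Lemma~\ref{lem:word}(b) and $M\le T/\tau$ to obtain \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound for Unbiased Estimators}\label{proof:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume that $|\St|$ is even. We may also assume that $\hat g$ is not randomized, since averaging over its randomness keeps the mean and does not increase the variance. Write $r_t=(1+\zeta_t)/2$, and let $\E_0$ be the expectation at $\mathcal M_0$. Under $\E_0$ all states and all signs $a_t,\zeta_t$ are independent and uniform. The sample space is finite, so we can differentiate under the expectation.

First let $\zeta_t$ have conditional mean $\varepsilon a_t$. Then $\nabla\eta=\varepsilon/2$, and the Fisher information at $\varepsilon=0$ is $nT$. The Cram\'er-Rao inequality gives
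\begin{equation}\label{eq:cr}
\var[\hat g]\ge1/(4nT).
\end{equation}
Put $n_+=n(T+1)$. If $|\St|<8n_+$, then \eqref{eq:cr} proves the theorem. Otherwise let
\[
k=\min\{T,\ |\St|/(8n_+)\}\ge1,\qquad\lambda=1-1/k .
\]

\medskip\noindent\textbf{Step 1: MDPs with a hidden memory.}
Let $\sigma:\St\to\{\pm1\}$ take both values equally often. For small $\beta$ and $\varepsilon$ consider the MDP with uniform start and
\[
p(y\mid x,a)=\frac{1+\sigma(y)(\lambda\sigma(x)+\beta a)}{|\St|}.
\]
The sign $\zeta_t$ has conditional mean $\varepsilon\sigma(x_t)$ and is conditionally independent of the next state. Write $\sigma_t=\sigma(x_t)$. Under $\pi_\theta$ we have $\E[\sigma_0]=0$ and $\E[\sigma_{t+1}]=\lambda\E[\sigma_t]+\beta\theta$. Hence $\nabla\eta=\beta\varepsilon\mu$, where
\[
\mu=\frac1{2T}\sum_{u=1}^{T-1}k(1-\lambda^u)\ge\frac{1-e^{-1}}{2T}\sum_{u=1}^{T-1}\min\{u,k\}\ge ck .
\]
The mixed derivative $\partial_\beta\partial_\varepsilon$ of the likelihood ratio with respect to $\mathcal M_0$, at $\beta=\varepsilon=0$, is
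\[
D_\sigma=\sum_{t,u}a_t\zeta_u\,\sigma_{t+1}\sigma_u\prod_{s\ne t}(1+\lambda\sigma_s\sigma_{s+1}),
\]
where $s,t,u$ run over all $nT$ transitions. We have $\E_0[D_\sigma]=0$, and unbiasedness gives $\E_0[\hat gD_\sigma]=\mu$. Let $D$ be the average of $D_\sigma$ over all choices of $\sigma$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\var[\hat g]\ge\mu^2/\E_0[D^2].
\end{equation}

\medskip\noindent\textbf{Step 2: The second moment of $D$.}
Fix two choices $\sigma,\sigma'$. Put $q=|\St|^{-1}\sum_x\sigma(x)\sigma'(x)$ and $w_s=\sigma_s\sigma'_s$. Under $\E_0$ the pairs $(\sigma_s,\sigma'_s)$ at the $n_+$ positions are independent, each with density $1+qw_s$ relative to the uniform law on $\{\pm1\}^2$. The products $a_t\zeta_u$ are orthonormal and independent of the states. Therefore
\begin{equation}\label{eq:second}
\E_0[D_\sigma D_{\sigma'}]=\sum_{t,u}\E^{(t)}\Bigl[w_{t+1}w_u\prod_{\text{positions }s}(1+qw_s)\Bigr].
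\end{equation}
Here we list all positions in one row. Under $\E^{(t)}$ the sequence $w$ is a symmetric Markov chain on $\{\pm1\}$ with uniform start. Neighbors have correlation $\lambda^2$, except across the transition $t$ and between different paths, where the correlation is zero.

For such a chain, products of an odd number of the $w_s$ have mean zero, and for $s_1\le\dots\le s_{2j}$,
\begin{equation}\label{eq:moments}
\E[w_{s_1}\cdots w_{s_{2j}}]=\prod_{i=1}^j\E[w_{s_{2i-1}}w_{s_{2i}}].
\end{equation}
Each factor is a product of neighbor correlations. All moments are thus nonnegative and nondecreasing in these correlations.

Now average \eqref{eq:second} over independent uniform $\sigma,\sigma'$ and expand the product. The odd moments of $q$ vanish, so all terms are nonnegative. We obtain an upper bound by raising every neighbor correlation to $\lambda^2$ and letting $t+1$ and $u$ run over all positions. With $\Omega=\sum_sw_s$, which is independent of $q$,
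\[
\E_0[D^2]\le\E\Bigl[\Omega^2\prod_s(1+qw_s)\Bigr]\le\E\bigl[\Omega^2e^{q\Omega}\bigr]\le\E\bigl[\Omega^2e^{\Omega^2/|\St|}\bigr].
\]
For the last inequality note that $q|\St|/2$ is a sum of $|\St|/2$ signs drawn without replacement from a balanced population. Its moment generating function is at most that of a sum of independent signs \citep[Theorem~4]{Hoeffding63}.

The right side of \eqref{eq:moments} is one of the terms in Wick's formula for a Gaussian vector with the same covariances, and the other terms are nonnegative. So the even moments of $\Omega$ are at most those of a centered Gaussian variable with variance
\[
v=\E[\Omega^2]\le n_+\frac{1+\lambda^2}{1-\lambda^2}\le2n_+k\le|\St|/4 .
\]
It follows that $\E_0[D^2]\le v\,(1-2v/|\St|)^{-3/2}\le6n_+k$. By \eqref{eq:cs},
\[
\var[\hat g]\ge\frac{ck}{nT}\ge c\min\Bigl\{\frac1n,\ \frac{|\St|}{n^2T^2}\Bigr\}.
\]
Together with \eqref{eq:cr} this proves the theorem.
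\end{proof}

\subsection{Lower Bound for MC}\label{proof:mc}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
At $\mathcal M_0$ consider the $nT(T+1)/2$ products $a_t\zeta_u$ with $t\le u$ on a common path. They are centered and orthonormal.

Each of them is orthogonal to every control variate $Z_s$. If $Z_s$ belongs to the same path and $s\le u$, then $\zeta_u$ is independent of $a_tZ_s$. In all other cases $a_t\zeta_u$ is determined by the other paths and the history before $a_s$, and $Z_s$ has mean zero given these.

The inner product of $\bar g_{MC}$ with each of the products is therefore $1/(2nT)$. Bessel's inequality gives $\var[\bar g_{MC}]\ge(T+1)/(8nT)$.
\end{proof}

\section{Counterexamples}\label{app:counter}

We show that among the estimators
\[
\sum_t\psi_t\bigl(r_t+\bar V_{x_{t+1}}-\alpha\bar V_{x_t}-\beta\bar U_{x_t}\bigr)
\]
only the one with $\alpha=0$ and $\beta=1$ is unbiased. Take $T=1$ and rewards with $\nabla J=\E[\psi_0r_0]\ne0$.

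If the transition always leads to a different state, then $\bar V_{x_0}=r_0$ and $\bar V_{x_1}=\bar U_{x_0}=0$. The mean is $(1-\alpha)\nabla J$, which forces $\alpha=0$.

If there is only one state, then $\bar V=\bar U=r_0$. The mean is $(2-\alpha-\beta)\nabla J$, which then forces $\beta=1$.

\end{document}
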